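# The Price of a Deterministic Opponent in Softened Policy Iteration for Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much the choice of the minimizer's best response matters in Least Squares Policy Iteration (LSPI) for zero-sum two-player Markov Games. The original algorithm evaluates a deterministic best response, whereas evaluating the minmax one gives Newton's method. Both versions have the same fixed points, so one may hope that a learning rate makes up for the difference. We show that a learning rate stabilizes the solution of almost every tabular game when the discount factor $\gamma$ is below $1/\sqrt2$. Above this value, no positive learning rates do so on a game with eight states. We then determine the best worst-case local rate of all methods that recombine past LSPI updates, including momentum, Anderson acceleration and Broyden's method. It is an explicit elliptic modulus $\kappa$, with $1-\kappa\sim 8\exp(-\pi^2/\sqrt{8(1-\gamma)})$. At $\gamma=0.9$, halving the error may require more than 3,000 policy evaluations, against 7 steps of value iteration. Both results extend sharply to mixed best responses, whose critical distance to the minmax strategy is a Bhattacharyya angle of order $\sqrt{1-\gamma}$.

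## 1. Introduction

In a zero-sum two-player Markov Game (MG), a maximizer and a minimizer act simultaneously, and their joint action determines the reward and the next state. Optimal strategies are mixed in general. As a result, the maximizer's strategy leaves the minimizer indifferent between several actions. Unlike ties in a Markov Decision Process, this tie survives small perturbations of the game. Any algorithm that evaluates a best response has to break it.

Shapley (1953) solved MGs by Value Iteration (VI). Hoffman & Karp (1966) and Pollatschek & Avi-Itzhak (1969) gave two extensions of policy iteration. The second is Newton's method and solves one linear system per step, but it may cycle (Van der Wal, 1978). Filar & Tolwinski (1991) added a line search. Badger et al. (2026) showed that this search can stall at a point where the Bellman residual is not differentiable, and restored convergence by falling back on VI. Winnicki & Srikant (2023) obtained convergence through lookahead.

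With linear function approximation, the reference algorithm is the LSPI of Lagoudakis & Parr (2002). Pérolat et al. (2016) noticed that it is not Newton's method, because its minimizer plays a deterministic best response. They named the version with the minmax response Newton-LSPI, and softened that version with a learning rate. The effect of this substitution does not seem to have been studied. Is it needed, or can softening, or a more elaborate quasi-Newton scheme, repair the original algorithm?

As a first contribution, we determine the possible eigenvalues of the LSPI update at the solution (Section 3). They depend on one number, which combines $\gamma$ with the angle between the evaluated response and the minmax one. This gives the exact range of safe learning rates (Section 4). Our main contribution is the exact worst-case local rate of methods with unlimited memory, together with an algorithm that attains it (Section 5). In contrast with the counterexamples above, our failures occur arbitrarily close to the solution, where the residual is analytic and Newton-LSPI converges quadratically. Section 6 gives examples, and a sharp convergence condition for the operator splitting method of Rakhsha et al. (2022).

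The passage from a spectral region to an optimal method by conformal mapping is classical (Niethammer & Varga, 1983; Eiermann et al., 1985). Spectral regions and span lower bounds have been used to study accelerated VI (Akian et al., 2022; Goyal & Grand-Clément, 2023). What is new here is the region itself, its realization by games, and the resulting cost, which is exponential in the square root of the horizon.

## 2. Background

An MG has finite state and action spaces, a reward $r(s,a,b)$, a kernel $P(s'|s,a,b)$ and a discount factor $\gamma\in(0,1)$. The maximizer chooses $a$ and the minimizer chooses $b$. A $Q$-function assigns a matrix $Q(s)$ to each state, and $\operatorname{val}Q$ is the vector of the values of these matrix games. For strategies $\mu,\nu$, let $P_{\mu,\nu}$ be the kernel on triplets with entries $P(s'|s,a,b)\mu(a'|s')\nu(b'|s')$. The Bellman operators are
$$\mathcal T_{\mu,\nu}Q=r+\gamma P_{\mu,\nu}Q,\qquad \mathcal T^*Q=r+\gamma P\operatorname{val}Q .$$
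The Optimal Bellman Residual (OBR) is $\mathcal T^*Q-Q$. We write $\|\cdot\|$ for the sup norm and its operator norm.

Let $\Pi$ be the projection on the feature space. Except in Section 6.3, we assume $\|\Pi\|\le1$. This covers the tabular case $\Pi=I$ and state aggregation. We write $Q^*$ for the fixed point of the contraction $\Pi\mathcal T^*$. The lower bounds in our theorems are tabular, so approximation plays no part in them.

We use the following facts on matrix games (Bohnenblust et al., 1950; Shapley & Snow, 1950). Matrices with a unique saddle point $(\mu,\nu)$ form an open set of full measure. On this set the saddle point is analytic, its supports are locally constant, and the gradient of the value is $\mu\nu^\top$. The deterministic best responses to $\mu$ are exactly the actions in the support of $\nu$.

## 3. LSPI with an Arbitrary Best Response

Let $\mu(Q)$ be a maxmin strategy in each matrix $Q(s)$. A *response rule* is a map $Q\mapsto\nu(Q)$ that returns a best response to $\mu(Q)$ in each of these matrices. Newton-LSPI uses the minmax response. The original LSPI uses a deterministic one, for instance the *lowest-index rule*, which returns the first minimizing action.

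One LSPI step solves $Q'=\Pi\mathcal T_{\mu(Q),\nu(Q)}Q'$. Since $\mathcal T_{\mu(Q),\nu(Q)}Q=\mathcal T^*Q$, its direction $D(Q)=Q'-Q$ is
$$D(Q)=(I-\gamma\Pi P_{\mu(Q),\nu(Q)})^{-1}(\Pi\mathcal T^*Q-Q).\tag{1}$$
Whatever the rule, $D$ vanishes at $Q^*$ and nowhere else.

### 3.1. Linearization of the Update

An *instance* consists of a game, a projection and a rule. It is *regular* if each $Q^*(s)$ has a unique saddle point and $\nu(Q)=\nu(Q^*)+O(\|Q-Q^*\|)$. We denote the saddle point by $(\mu^*,\nu^*)$ and put $\nu^\circ=\nu(Q^*)$.

For the minmax and lowest-index rules, the second condition follows from the first. More generally, for any semialgebraic rule, a tabular instance is regular for almost every reward. Indeed, semialgebraic maps are differentiable almost everywhere, and $r=Q^*-\gamma P\operatorname{val}Q^*$ is a Lipschitz function of $Q^*$.

On a regular instance, the inverse in (1) differs from its value at $Q^*$ by $O(\|Q-Q^*\|)$. Moreover, $\mathcal T^*$ is analytic near $Q^*$, with derivative $\gamma P_{\mu^*,\nu^*}$ at $Q^*$. Hence
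$$D(Q^*+e)=-Me+O(\|e\|^2),\qquad M=(I-\gamma\Pi P_{\mu^*,\nu^\circ})^{-1}(I-\gamma\Pi P_{\mu^*,\nu^*}).\tag{2}$$
For Newton-LSPI we have $M=I$, which gives the usual quadratic convergence.

### 3.2. The Spectrum of the Update

The *angle* of a regular instance is the largest Bhattacharyya angle between the two responses,
$$\max_s\ \arccos\sum_b\sqrt{\nu^\circ(b|s)\,\nu^*(b|s)} .$$
For $\theta\in(0,\pi/2]$, let $\mathcal C(\gamma,\theta)$ be the class of regular instances with discount $\gamma$ and angle at most $\theta$. Define
$$\beta=\frac{\gamma\sin\theta}{\sqrt{1-\gamma^2\cos^2\theta}},\qquad \Lambda_\beta=\{\lambda\in\mathbb C:\ |\lambda-1|\le\beta(1+|\lambda|)\}.$$
The set $\Lambda_\beta$ is compact and does not contain $0$. The class $\mathcal C(\gamma,\pi/2)$ contains all regular instances, and for it $\beta=\gamma$.

**Lemma 1.** *On $\mathcal C(\gamma,\theta)$, the spectrum of $M$ lies in $\Lambda_\beta$, and for $\lambda\notin\Lambda_\beta$,*
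$$\|(\lambda I-M)^{-1}\|\le\frac{2}{(1-\gamma)\big(|\lambda-1|-\beta(1+|\lambda|)\big)} .$$

*Proof.* See Appendix A. □

### 3.3. Games on Which the Update Is Linear

Consider a tabular game whose transitions do not depend on $a$. Suppose that each $Q^*(s)$ has a unique saddle point with full supports, and that the rule is constant near $Q^*$. Let $R^\circ$ and $R^*$ be the kernels on states induced by $\nu^\circ$ and $\nu^*$.

Take $Q=Q^*+Pu$ close to $Q^*$, where $u$ is a function of the state. Every column of $Q(s)$ is a best response to $\mu(Q)$, so $\operatorname{val}Q(s)=\mu(Q)^\top Q(s)\nu^*$. All entries of $Q(s)\nu^*$ equal $\operatorname{val}Q^*(s)+R^*u(s)$. Thus $\mathcal T^*Q-Q=-P(I-\gamma R^*)u$. Since $P_{\mu,\nu^\circ}P=PR^\circ$ for every $\mu$, equation (1) gives, with no remainder,
$$D(Q^*+Pu)=-P(I-\gamma R^\circ)^{-1}(I-\gamma R^*)u.\tag{3}$$

These games show that Lemma 1 is sharp. Let $\Lambda_\beta'$ be the set of $\lambda\ne1$ with $|\lambda-1|<\beta(1+|\lambda|)$. It is dense in $\Lambda_\beta$, as is clear from (7) in Appendix C.

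**Lemma 2.** *Let $\lambda_1,\dots,\lambda_J\in\Lambda'_\beta$ and $\delta>0$. There are a tabular instance in $\mathcal C(\gamma,\theta)$, a ball $\mathcal N$ around $Q^*$, and a real-linear map $W$ from $\mathbb C^J$ to $Q$-functions, such that*
$$(1-\delta)\|c\|\le\|Wc\|\le\|c\|$$
*and, whenever $Q^*+Wc\in\mathcal N$,*
$$D(Q^*+Wc)=-W(\lambda_1c_1,\dots,\lambda_Jc_J).$$
*For $\theta=\pi/2$, the rule can be the lowest-index rule, with two actions per player. With more actions, it can be any deterministic semialgebraic rule prescribed for all sizes of games.*

*Proof.* See Appendix A. □

The last two sentences of Lemma 2 carry over to the lower bounds of Theorems 1 and 2. The case $\beta=\gamma$ therefore describes the original LSPI under any such rule. This includes playing the most likely action of the minmax strategy.

## 4. Softened LSPI

The softened iteration is $Q_{k+1}=Q_k+\alpha_kD(Q_k)$. Define
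$$\alpha^*(\beta)=\begin{cases}\dfrac{2(1-\beta)}{1+\beta}&\text{if }\beta\le1/2,\\[2mm]\dfrac{1-2\beta^2}{1-\beta^2}&\text{if }\beta\ge1/2.\end{cases}$$

**Theorem 1.**

1. *With a constant rate $0<\alpha<\alpha^*(\beta)$, the iteration converges locally and linearly to $Q^*$ on every instance of $\mathcal C(\gamma,\theta)$.*
2. *With a constant rate $\alpha>\max(\alpha^*(\beta),0)$, $Q^*$ is unstable on some tabular instance of $\mathcal C(\gamma,\theta)$.*
3. *If $\beta>1/\sqrt2$, there are a tabular instance of $\mathcal C(\gamma,\theta)$, a ball $\mathcal N$ around $Q^*$, and points $Q_0\neq Q^*$ arbitrarily close to $Q^*$, with the following property. For all rates $\alpha_k\ge0$, however chosen, $\|Q_k-Q^*\|\ge\frac12\|Q_0-Q^*\|$ as long as $Q_0,\dots,Q_{k-1}\in\mathcal N$.*

*Proof.* See Appendix B. □

For the original LSPI, the threshold of local stability is thus $\gamma=1/3$. Softening raises it to $1/\sqrt2$ and no further.

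Part 3 also covers line searches. In the tabular case, $\|Q-Q^*\|\le\|\mathcal T^*Q-Q\|/(1-\gamma)$. A search that never increases some fixed norm of the OBR therefore stays in $\mathcal N$ if it starts close enough to $Q^*$. From the points of part 3, it cannot converge to $Q^*$.

## 5. Quasi-Newton Methods with Memory

A *span method* is any procedure whose iterates satisfy
$$Q_k\in Q_0+\operatorname{span}\{D(Q_0),\dots,D(Q_{k-1})\}.$$
Equivalently, $Q_k$ is an affine combination of $Q_0$ and of the $k$ previous outputs of LSPI. The coefficients may be negative and may be chosen with full knowledge of the game. The class contains learning rates, averaging, momentum, Anderson acceleration, and Broyden's method for $D(Q)=0$ initialized with a multiple of the identity.

### 5.1. An Optimal Method

Write
$$F(x,\kappa)=\int_0^x\frac{dy}{\sqrt{(1-y^2)(1-\kappa^2y^2)}},\qquad K=F(1,\kappa),\qquad K'=F\big(1,\sqrt{1-\kappa^2}\big).$$
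Let $h=\operatorname{arcosh}(1/\beta)$, and let $\kappa=\kappa(\beta)\in(0,1)$ be the unique solution of
$$\pi K'/K=2h .$$
In other words, $\kappa$ is the elliptic modulus with nome $e^{-2h}$. Define real numbers $a_j$ by
$$a(t)=\sum_{j\ge1}a_jt^j=\tan^2\!\Big(\frac{\pi}{2K}F(\sqrt t,\kappa)\Big).\tag{4}$$

**Algorithm 1** LSPI with optimal memory

```
Input: Q_0 and the coefficients a_j of (4).
for k = 0, 1, 2, ... do
    run one LSPI step from Q_k and call its output Q'
    D_k = Q' - Q_k
    Q_{k+1} = Q_0 + a_1 D_k + a_2 D_{k-1} + ... + a_{k+1} D_0
end for
```

As $\beta\to0$, $a(t)$ tends to $t/(1-t)$ and Algorithm 1 reduces to plain LSPI.

**Theorem 2.** *The optimal worst-case local rate of span methods on $\mathcal C(\gamma,\theta)$ is $\kappa(\beta)$, in the following sense.*

1. *There is a constant $C$, depending only on $\gamma$ and $\theta$, such that on every instance of $\mathcal C(\gamma,\theta)$, and for $Q_0$ close enough to $Q^*$, Algorithm 1 satisfies*
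$$\|Q_k-Q^*\|\le C(k+1)\,\kappa^k\,\|Q_0-Q^*\|\qquad\text{for all }k.$$
2. *For every $N$ and $\delta>0$, there are a tabular instance of $\mathcal C(\gamma,\theta)$, a ball $\mathcal N$ around $Q^*$, and points $Q_0\ne Q^*$ arbitrarily close to $Q^*$, from which every span method satisfies*
$$\|Q_k-Q^*\|\ge(1-\delta)\,\kappa^k\,\|Q_0-Q^*\|$$
*for each $k\le N$ such that $Q_0,\dots,Q_{k-1}\in\mathcal N$.*

*Proof.* See Appendix C. □

The ball $\mathcal N$ is fixed while $Q_0$ tends to $Q^*$. The restriction to $\mathcal N$ thus only excludes methods that jump a fixed distance away from an arbitrarily accurate solution. The game in part 2 grows with $N$. This is unavoidable, since well-chosen coefficients solve a fixed linear problem in finitely many steps.

### 5.2. Size of the Optimal Rate

By Landen's transformation, $(1-\kappa)/(1+\kappa)$ is the modulus with nome $e^{-\pi^2/h}$. The modulus with nome $q$ equals $4\sqrt q\prod_{n\ge1}\big((1+q^{2n})/(1+q^{2n-1})\big)^4$ (Whittaker & Watson, 1927, Chapters 21 and 22). Therefore
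$$1-\kappa\le8\exp\Big(-\frac{\pi^2}{2h}\Big),$$
and the two sides are equivalent as $\beta\to1$. Taking $\beta=\gamma$ gives the formula of the abstract.

Both theorems are conveniently read in terms of
$$\tau=\frac{\beta}{\sqrt{1-\beta^2}}=\frac{\gamma\sin\theta}{\sqrt{1-\gamma^2}} .$$

- For $\tau<1/\sqrt8$, the plain iteration is locally convergent.
- For $\tau<1$, a learning rate is enough.
- For $\tau>1$, no positive learning rates suffice in the worst case, but Algorithm 1 converges locally.
- As $\tau\to\infty$, the optimal rate satisfies $1-\kappa\sim8e^{-\pi^2\tau/2}$.

## 6. Examples

### 6.1. A Markov Game with Eight States

Place eight states on a ring and give each player two actions. The minimizer's first action moves from $s$ to $s+1$, and the second moves to $s-1$. In every state the reward matrix is $\operatorname{diag}(1/\eta,1/(1-\eta))$, where $0<\eta<1$. Then $\nu^*=(\eta,1-\eta)$, while the lowest-index rule always plays the first action near $Q^*$.

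Let $z=e^{i\pi/4}$. The matrices in (3) are circulant. A softened step multiplies the Fourier coefficient of $u$ along $s\mapsto z^s$ by $1-\alpha\lambda$, where
$$\lambda=\eta+(1-\eta)\frac{1-\gamma\bar z}{1-\gamma z},\qquad \operatorname{Re}\lambda=\eta+(1-\eta)\frac{1-\sqrt2\gamma}{1-\sqrt2\gamma+\gamma^2}.$$
For every $\gamma>1/\sqrt2$, this real part is negative when $\eta$ is small. The coefficient is nonzero for almost every $u$, and then every positive learning rate increases its modulus.

For instance, $\gamma=0.9$ and $\eta=1/4$ give $\lambda\approx-0.13+0.65i$. When $u(s)=\operatorname{Re}(cz^s)$, the Euclidean norm of the OBR is proportional to $|c|$. At these points the LSPI direction is an ascent direction of the residual.

### 6.2. The Cost of Acceleration

The table shows the number of steps per halving of the error at rates $\gamma$ and $\kappa(\gamma)$.

| $\gamma$ | 0.5 | 0.75 | 0.9 | 0.99 |
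|---|---|---|---|---|
| VI | 1 | 2.4 | 6.6 | 69 |
| Best span method for the original LSPI | 3.7 | 43 | $3.4\times10^3$ | $1.1\times10^{14}$ |

Small games suffice when the coefficients of the method are fixed in advance. The polynomial $f_k$ of Appendix C.2 is then known, and one needs only a single eigenvalue that nearly maximizes $|f_k|$. With $n$ states, the construction of Appendix A realizes any point of $\Lambda'_{\gamma\cos(\pi/n)}$. The error ratio at step $k$ can thus be made at least
$$(1-\delta)\cos(\pi/n)\,\kappa\big(\gamma\cos(\pi/n)\big)^k .$$
Take 50 states, two actions and $\gamma=0.9$, as in the game experiment of Pérolat et al. (2016). For small $\delta$, this bound exceeds $1/2$ at $k=3000$.

### 6.3. General Least-Squares Features

Without the assumption $\|\Pi\|\le1$, the same failures occur at every discount factor. Take a tabular game with discount $\gamma_1\in(\gamma,1)$ and the lowest-index rule. Put $L=2\gamma_1/\gamma-1$ and $c=(1+1/L)/2$.

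Add a copy $\tilde s$ of each state. From both $s$ and $\tilde s$, the joint action $(a,b)$ pays $r(s,a,b)/c$ and leads to $\tilde s'$ with probability $P(s'|s,a,b)$. Use the features $Q_\omega(s)=\omega(s)$ and $Q_\omega(\tilde s)=L\omega(s)$, and give the copies relative weight $L^{-2}$ in the projection.

A target $y$ common to $s$ and $\tilde s$ is projected to $\omega=cy$. With discount $\gamma$, the operator $\Pi\mathcal T_{\mu,\nu}$ thus acts on the weights as $\omega\mapsto r+\gamma_1P_{\mu,\nu}\omega$. LSPI therefore reproduces the tabular iteration with discount $\gamma_1$, which may be arbitrarily close to 1.

### 6.4. Policy Evaluation with an Approximate Model

Let $R$ be a Markov kernel and $\hat R$ a model of it. Operator splitting VI (Rakhsha et al., 2022) is the case $\alpha=1$ of
$$v\leftarrow v+\alpha(I-\gamma\hat R)^{-1}(r+\gamma Rv-v).$$
Its sup-norm guarantee requires $\|R-\hat R\|<(1-\gamma)/\gamma$.

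Suppose instead that corresponding rows of $R$ and $\hat R$ make a Bhattacharyya angle at most $\theta$. The proof of Lemma 1 applies to these rows, and the iteration is linear. It therefore converges from every starting point if $8\gamma^2\sin^2\theta<1-\gamma^2$. With a learning rate, $\gamma^2\sin^2\theta<1-\gamma^2$ is enough.

Both constants are sharp. Take the kernels $R^*$ and $R^\circ$ built for Lemma 2, and recall that applying a Markov kernel to two distributions cannot increase their angle.

Our condition and the sup-norm one are not nested. Since $\|R-\hat R\|$ can be as large as $2\sin\theta$, ours admits some models with errors of order $\sqrt{1-\gamma}$ instead of $1-\gamma$.

## 7. Conclusion

The choice of best response in LSPI matters even next to the solution. The minmax response gives quadratic convergence. With a deterministic response, a learning rate is sure to help only for $\gamma<1/\sqrt2$. In the worst case, any local recombination of the updates needs a number of evaluations exponential in $1/\sqrt{1-\gamma}$. The substitution made by Pérolat et al. (2016) is therefore essential to their softening. It is also cheap, since the minmax response is the dual solution of the linear program that LSPI already solves.

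These results are local and worst-case. The lower bounds do not cover methods that also take VI steps, such as that of Badger et al. (2026).

Three questions remain. First, can a deterministic rule that remembers past iterates make the plain iteration locally convergent for every $\gamma$? Second, what is the threshold when the response is drawn at random from the minmax strategy at each step? Finally, what is the spectrum of $M$ on random games such as Garnets?

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 1

Put
$$B(\lambda)^2=\cos^2\theta\,|\lambda-1|^2+\sin^2\theta\,(1+|\lambda|)^2 .$$
Let $p,q$ be distributions with $G=\sum_b\sqrt{p_bq_b}\ge\cos\theta$, and let $\zeta^2=\lambda$. By Cauchy–Schwarz,
$$\begin{aligned}\sum_b|\lambda p_b-q_b|&=\sum_b|\zeta\sqrt{p_b}-\sqrt{q_b}|\,|\zeta\sqrt{p_b}+\sqrt{q_b}|\\&\le\sqrt{(1+|\lambda|)^2-4G^2(\operatorname{Re}\zeta)^2}\ \le\ B(\lambda).\end{aligned}\tag{5}$$
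The last step uses $4(\operatorname{Re}\zeta)^2=(1+|\lambda|)^2-|\lambda-1|^2$. For $\lambda=1$, (5) is the classical bound on total variation (see Kailath, 1967).

The rows of $\lambda P_{\mu^*,\nu^\circ}-P_{\mu^*,\nu^*}$ have entries
$$P(s'|s,a,b)\,\mu^*(a'|s')\,\big(\lambda\nu^\circ(b'|s')-\nu^*(b'|s')\big).$$
By (5), this matrix has norm at most $B(\lambda)$.

Write $x=|\lambda-1|$ and $y=1+|\lambda|$. The definition of $\beta$ gives
$$x^2-\gamma^2B(\lambda)^2=(1-\gamma^2\cos^2\theta)(x^2-\beta^2y^2).\tag{6}$$
If $\lambda\notin\Lambda_\beta$, it follows that $\gamma B(\lambda)<x$. Dividing (6) by $x+\gamma B(\lambda)\le2x$ then yields
$$x-\gamma B(\lambda)\ge\tfrac12(1-\gamma^2)(x-\beta y).$$
Finally,
$$(I-\gamma\Pi P_{\mu^*,\nu^\circ})(\lambda I-M)=(\lambda-1)I-\gamma\Pi(\lambda P_{\mu^*,\nu^\circ}-P_{\mu^*,\nu^*}).$$
A Neumann series inverts the right-hand side, so $\|(\lambda I-M)^{-1}\|\le(1+\gamma)/(x-\gamma B(\lambda))$. The lemma follows. □

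### A.2. Proof of Lemma 2

The state space is a disjoint union of $J$ rings $\mathbb Z/n\mathbb Z$. We describe the ring attached to $\lambda=\lambda_j$ and omit the index $j$.

*The two responses.* We need distributions $p,q$ on $\{1,2\}$ at angle at most $\theta$, with $q$ of full support, such that
$$\sigma:=\frac{|\lambda-1|}{\gamma\sum_b|\lambda p_b-q_b|}\in(0,1).$$
If $\theta=\pi/2$, take $p=(1,0)$ and $q=(\eta,1-\eta)$. The sum tends to $1+|\lambda|$ as $\eta\to0$, so one small $\eta$ works for all rings.

If $\theta<\pi/2$, take $\sqrt p=(\cos\phi,\sin\phi)$ and $\sqrt q=(\cos(\phi+\theta),\sin(\phi+\theta))$. By the intermediate value theorem, we may choose $\phi\in(0,\pi/2-\theta)$ with $\sin(2\phi+2\theta)=|\lambda|\sin2\phi$. The numbers $x_b=\sqrt{q_b/p_b}$ then satisfy $x_1x_2=|\zeta|^2$, so that
$$|\zeta\pm x_b|^2=x_b\,(x_1+x_2\pm2\operatorname{Re}\zeta).$$
The two vectors in the Cauchy–Schwarz step are thus proportional, and (5) is an equality. By (6), $\sigma<1$.

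*The transitions.* Choose $z_1,z_2$ of modulus $\sigma$ such that each $(\lambda p_b-q_b)z_b$ is a nonnegative multiple of $\lambda-1$. Then $\gamma\sum_b(\lambda p_b-q_b)z_b=\lambda-1$, that is,
$$\lambda=\frac{1-\gamma\sum_bq_bz_b}{1-\gamma\sum_bp_bz_b}.$$
Take $n\ge3$ with $\cos(\pi/n)\ge\max(\sigma,1-\delta)$ on all rings. Each $z_b$ is then a convex combination of $n$-th roots of unity. Hence there is a random walk $R_b$ on the ring with $R_b\chi=z_b\chi$, where $\chi(s)=e^{2\pi is/n}$. Action $b$ moves according to $R_b$, whatever the maximizer does.

*The rewards and the rule.* Set $Q^*(s)=\operatorname{diag}(1/q_1,1/q_2)$, whose unique saddle point is $(q,q)$. Set $r=Q^*-\gamma P\operatorname{val}Q^*$, so that $\mathcal T^*Q^*=Q^*$. Near $Q^*$ every distribution is a best response, and we let the rule return $p$. For $\theta=\pi/2$, this is what the lowest-index rule does. We obtain
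$$R^\circ=\sum_bp_bR_b,\qquad R^*=\sum_bq_bR_b .$$

*The map $W$.* Put $Wc=Pu$, where $u=\operatorname{Re}(c_j\chi)/\sigma$ on ring $j$. The formula for $D$ follows from (3). The entries of $Wc$ on ring $j$ are $\operatorname{Re}(c_jz_b\chi(s))/\sigma$. Their largest modulus lies between $\cos(\pi/n)|c_j|$ and $|c_j|$.

*A prescribed deterministic rule.* Keep the states, $\eta$, $R_1$ and $R_2$, and give each player $m>1/\eta$ actions. The $m\times m$ identity matrix has the uniform pair as its unique saddle point. A semialgebraic map with finitely many values is locally constant on a dense open set. We can thus choose $Q^*$, with every $Q^*(s)$ close to the identity, such that:

- the saddle points are unique and have full supports;
- near $Q^*$, the rule plays a fixed action $b(s)$ in each state;
- $\eta_s=\nu^*(b(s)|s)$ is at most $\eta$.

In state $s$, let $b(s)$ move according to $R_1$, and every other action according to
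$$\frac{(\eta-\eta_s)R_1+(1-\eta)R_2}{1-\eta_s}.$$
Define $r$ and $W$ as before. The kernels $R^\circ$ and $R^*$ are unchanged. The entries of $Wc$ at $b(s)$ are $\operatorname{Re}(c_jz_1\chi(s))/\sigma$, and the others have modulus at most $|c_j|$. Both conclusions therefore persist. □

## Appendix B. Proof of Theorem 1

For $\alpha>0$, the sign of $|1-\alpha\lambda|-1$ is that of $\alpha-2\operatorname{Re}(1/\lambda)$. The set $\Lambda_\beta$ is invariant under $\lambda\mapsto1/\lambda$, so we compute the minimum of $2\operatorname{Re}\lambda$ on it.

A point of modulus $x$ belongs to $\Lambda_\beta$ if and only if
$$2\operatorname{Re}\lambda\ge g(x):=1+x^2-\beta^2(1+x)^2 .$$
Such points exist exactly when $\frac{1-\beta}{1+\beta}\le x\le\frac{1+\beta}{1-\beta}$. Equality is then attained, because $g(x)\ge-2x$.

The convex quadratic $g$ has its vertex at $\beta^2/(1-\beta^2)$. This point lies in the interval if $\beta\ge1/2$, and to its left otherwise. Evaluating $g$ at the vertex or at the left endpoint gives
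$$\min_{\Lambda_\beta}2\operatorname{Re}(1/\lambda)=\min_{\Lambda_\beta}2\operatorname{Re}\lambda=\alpha^*(\beta).$$

If $0<\alpha<\alpha^*(\beta)$, Lemma 1 shows that $I-\alpha M$ has spectral radius less than 1. It is thus a contraction in some norm, and (2) gives part 1.

For part 2, choose $\lambda\in\Lambda_\beta'$ with $|1-\alpha\lambda|>1$. For part 3, choose $\lambda\in\Lambda'_\beta$ with $\operatorname{Re}\lambda<0$. Both choices are possible by density. Apply Lemma 2 with $J=1$ and $\delta=1/2$, and start from $Q^*+Wc_0$ with $c_0\ne0$ small. While the previous iterates lie in $\mathcal N$,
$$Q_k=Q^*+Wc_k,\qquad c_k=c_0\prod_{j<k}(1-\alpha_j\lambda).$$
In part 2, $|c_k|$ grows geometrically until the iterates leave $\mathcal N$. In part 3, $|c_k|\ge|c_0|$. □

## Appendix C. Proof of Theorem 2

### C.1. A Conformal Map

Let $\Omega$ be the complement of $\Lambda_\beta$ in the Riemann sphere. The map $\lambda\mapsto(1+\lambda)/(1-\lambda)$ sends $\Omega$ to the interior of an ellipse of eccentricity $\beta$, and sends $0$ and $\infty$ to its foci. We need a form of Schwarz's map of an ellipse (see Szegő, 1950), which we derive for completeness.

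The function $\lambda=-\cot^2\phi$ takes every value of the sphere except 1, once modulo $\phi\sim-\phi\sim\phi+\pi$. It satisfies
$$\frac{1+|\lambda|}{|\lambda-1|}=|\sin\phi|^2+|\cos\phi|^2=\cosh(2\operatorname{Im}\phi).\tag{7}$$
It therefore identifies $\Omega$ with the quotient of the strip $\Sigma=\{|\operatorname{Im}\phi|<h/2\}$ by these relations.

Let sn be Jacobi's function of modulus $\kappa$. We use the following standard facts (Whittaker & Watson, 1927, Chapter 22):

- $\operatorname{sn}^2$ is an even elliptic function of order two, with periods $2K$ and $2iK'$ and poles congruent to $iK'$;
- sn is real on the real axis, with $\operatorname{sn}0=0$ and $\operatorname{sn}K=1$;
- $\operatorname{sn}(u\pm iK')=1/(\kappa\operatorname{sn}u)$.

Put $w=\kappa\operatorname{sn}^2u$ with $u=2K\phi/\pi$. By the definition of $\kappa$, the strip $\Sigma$ corresponds to $|\operatorname{Im}u|<K'/2$. So $w$ has no pole in $\bar\Sigma$ and is injective on the quotient of $\Sigma$.

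On the boundary of the strip, $\bar u=u\mp iK'$, whence $|w|=1$. By periodicity and the maximum principle, $w$ maps $\Sigma$ into the unit disc. Its image is open, and it is relatively closed by compactness. It is therefore the whole disc.

Thus $\psi:w\mapsto\lambda$ is a continuous bijection from the disc to $\Omega$. It is meromorphic away from the two branch values $0$ and $\kappa$, hence everywhere. It has a simple pole at $0$, and $\psi(\kappa)=0$.

For $0<t<1$, the point $w=\kappa t$ corresponds to $u=F(\sqrt t,\kappa)$. Hence (4) reads
$$a(t)=-1/\psi(\kappa t).\tag{8}$$

Since $w$ is Lipschitz on $\bar\Sigma$ and has modulus 1 on its boundary, $1-|w|\le C_1(h-2|\operatorname{Im}\phi|)$. Also, $1/\cosh x-1/\cosh h\ge c_1(h-x)$ on $[0,h]$ for some $c_1>0$. Combining these bounds with (7) and Lemma 1 gives
$$(1+|\psi(w)|)\,\|(\psi(w)I-M)^{-1}\|\le\frac{C_2}{1-|w|}\qquad(0<|w|<1).\tag{9}$$
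All these constants depend only on $\gamma$ and $\theta$.

### C.2. The Lower Bound

Let $f$ be a polynomial of degree at most $k$ with $f(0)=1$. The function $w^kf(\psi(w))$ is holomorphic in the disc, and $\psi(w)$ approaches $\Lambda_\beta$ as $|w|\to1$. The maximum principle at $w=\kappa$ gives the Bernstein–Walsh inequality
$$\max_{\Lambda_\beta}|f|\ge\kappa^k .$$

The polynomials of degree at most $N$ that are bounded by 1 on $\Lambda_\beta$ are equicontinuous there. We can therefore choose $\lambda_1,\dots,\lambda_J\in\Lambda'_\beta$ such that every polynomial $f$ of degree at most $N$ satisfies
$$\max_j|f(\lambda_j)|\ge(1-\delta/2)\max_{\Lambda_\beta}|f| .$$

Apply Lemma 2 to these points with $\delta/2$, and take $Q_0=Q^*+\varepsilon W(1,\dots,1)$ for any small $\varepsilon>0$. While $Q_0,\dots,Q_{k-1}\in\mathcal N$, induction gives
$$Q_k=Q^*+\varepsilon W\big(f_k(\lambda_1),\dots,f_k(\lambda_J)\big).$$
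Here $f_0=1$, and $f_k-1$ is a real linear combination of $\lambda f_0,\dots,\lambda f_{k-1}$. Thus $f_k$ has degree at most $k$ and $f_k(0)=1$. For $k\le N$,
$$\|Q_k-Q^*\|\ge(1-\delta/2)^2\kappa^k\varepsilon\ge(1-\delta)\kappa^k\|Q_0-Q^*\| .$$

### C.3. The Upper Bound

Put $e_k=Q_k-Q^*$ and write $D(Q_k)=-Me_k+\xi_k$. By (2), $\|\xi_k\|\le L\|e_k\|^2$ in some ball around $Q^*$. The ball and $L$ depend on the instance.

In terms of the formal series $e(t)=\sum e_kt^k$ and $\xi(t)=\sum\xi_kt^k$, Algorithm 1 reads
$$e(t)=\frac{e_0}{1-t}+a(t)\big(\xi(t)-Me(t)\big).$$
Set $\lambda(t)=\psi(\kappa t)$. By (8), $e(t)=U(t)e_0+V(t)\xi(t)$, where
$$U(t)=\frac{\lambda(t)}{1-t}\big(\lambda(t)I-M\big)^{-1},\qquad V(t)=-\big(\lambda(t)I-M\big)^{-1}.$$
By Lemma 1, both functions are holomorphic in $|t|<1/\kappa$. The singularity at $0$ is removable, with $U(0)=I$ and $V(0)=0$. The one at $1$ is removable because $\lambda(1)=0$.

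Consider the circle $\kappa|t|=1-(1-\kappa)/(k+2)$. On it, $|1-t|\ge(1-\kappa)/2$ and $|t|^{-k}\le3\kappa^k$. Cauchy's estimate and (9) then bound the Taylor coefficients:
$$\|U_k\|,\ \|V_k\|\le C_3(k+1)\kappa^k,$$
where $C_3\ge1$ depends only on $\gamma$ and $\theta$.

We prove by induction that $\|e_k\|\le2C_3(k+1)\kappa^k\|e_0\|$. For small $\|e_0\|$, this bound keeps the iterates in the ball where the estimate on $\xi_k$ holds. From $e_k=U_ke_0+\sum_{j<k}V_{k-j}\xi_j$ and the induction hypothesis,
$$\|e_k\|\le C_3(k+1)\kappa^k\|e_0\|\Big(1+4LC_3^2\|e_0\|\sum_{j\ge0}(j+1)^2\kappa^j\Big).$$
The bracket is at most 2 when $\|e_0\|$ is small enough. This proves part 1 with $C=2C_3$. □
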